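\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{defn}{Definition}[section]
\newtheorem{assmp}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Var}{\mathcal{V}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\ad}{\mathscr{C}}
\newcommand{\unc}{\underline{c}}
\newcommand{\barc}{\bar{c}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}
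\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Ratcheting control with measurable terminal cost:\\
A sharp criterion for densities of It\^o processes\\ and for uniqueness of viscosity solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask when a ratcheting (that is, non-decreasing) control of the volatility can steer a diffusion into a Lebesgue null set at a given time $T$. We first prove a criterion for arbitrary It\^o processes in any dimension. The law at time $T$ is absolutely continuous on the event that the drift is square integrable, the covariance $a_t$ stays nondegenerate near $T$, and $\iint_{r<t}|a_t-a_r|^2(T-r)^{-2}\dd r\dd t<\infty$. This covers covariances that are semimartingales, have finite $2$-variation, or converge at the rate $|\log(T-t)|^{-\beta}$ with $\beta>1/2$. The exponents $2$ and $1/2$ are optimal.

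We then consider ratcheting problems with bounded, uniformly continuous and uniformly elliptic coefficients that are Lipschitz in the state, and a volatility that is $\kappa$-H\"older in the control. If $\kappa\geq1/2$, the terminal densities are bounded in every $L^q$, $q<\infty$, uniformly over the controls. Moreover, for every bounded Borel terminal cost, the value function is the unique bounded continuous viscosity solution of the Hamilton-Jacobi-Bellman (HJB) variational inequality with terminal condition in $L^1_{\rm loc}$. Both conclusions can fail for every $\kappa<1/2$. When there is no drift or running cost and the volatility depends only on the control, we give a necessary and sufficient condition for densities and for uniqueness. In that case the largest attainable relative entropy is comparable to the squared $2$-variation of the covariance.
\end{abstract}

\section{Introduction}

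A company that has raised its dividend rate is reluctant to lower it again, and the same is true of a household and its consumption. Such behavior is modeled by the ratcheting constraint, which forces the control to be non-decreasing in time. It was studied for consumption in \cite{Dyb}, and for dividends in \cite{ABY,AAM20,AAM22}. Strong solutions for specific dividend models were found in \cite{GuanXu24,GuanXu26}, and deterministic monotone controls go back to \cite{BJ}. Guo and Xu \cite{GX} formulated the general nonlinear problem, in which the control enters both the drift and the volatility of a multidimensional diffusion. Their data are Lipschitz in the state and H\"older in the control, with any exponent $\kappa\in(0,1]$. They characterize the value function as the viscosity solution of a variational inequality with a gradient constraint in the control variable.

In this paper, we study how much power such a controller has over the distribution of the terminal state. Can the state be steered into a set of Lebesgue measure zero? The question arises as soon as the terminal cost is discontinuous, for instance when one maximizes the probability of reaching a target. If the noise is nondegenerate and only the drift is controlled, the answer is no, by Girsanov's theorem. If the volatility is controlled without constraint, the answer is yes: Fabes and Kenig \cite{FK} found a uniformly elliptic diffusion with continuous coefficients whose law at a fixed time is singular; see also \cite{Mar}.

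Several criteria give densities at a fixed time for It\^o processes with irregular coefficients. Fournier and Printems \cite{FP} treated one-dimensional equations with H\"older exponent above $1/2$. The Besov space method of \cite{DR,Rom} allows any H\"older exponent and any dimension. Bally and Caramellino \cite{BC} reached path-dependent coefficients with modulus of continuity $|\log\delta|^{-\beta}$, $\beta>2$. These criteria need a rate at which the volatility settles down. A ratcheting control provides no such rate, since it may keep jumping at times arbitrarily close to the horizon.

Our results are as follows.
\begin{enumerate}
\item Theorem \ref{thm:density} is a pathwise criterion for any It\^o process. On the event that the drift is square integrable and the covariance $a_t$ is nondegenerate near $T$, the law at time $T$ is absolutely continuous provided that
\[
\int_0^T\!\!\int_0^t\frac{|a_t-a_r|^2}{(T-r)^2}\dd r\dd t<\infty .
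\]
No moment, Markov or differentiability assumption is made. The condition holds for every semimartingale and every path of finite $2$-variation, and it lowers the logarithmic exponent from $\beta>2$ to $\beta>1/2$. The conclusion is false for $\beta=1/2$ and for finite $p$-variation with $p>2$ (Example \ref{ex}).

\item For the problem of \cite{GX} with bounded, uniformly continuous and uniformly elliptic coefficients, $\kappa=1/2$ is critical. If $\kappa\geq1/2$, all controlled states obey the $L^p$--$L^\infty$ estimate of the heat semigroup for every $p>1$ (Theorem \ref{thm:Lp}), and the HJB equation is well posed for bounded measurable terminal data (Theorem \ref{thm:main}). If $\kappa<1/2$, the terminal law can be singular and uniqueness can fail.

\item When there is no drift or running cost and the volatility depends only on the control, densities and uniqueness are both equivalent to one square summability condition (Theorem \ref{thm:main}). We also determine the largest attainable entropy up to constant factors (Theorem \ref{thm:pure}). Necessity is proved only for this class of models.
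\end{enumerate}

On the technical side, the criteria cited above freeze the volatility shortly before $T$ and add up first-order errors over all scales. We instead follow an adapted forecast of the variance that remains to be realized, and revise it continuously. A dissipation term absorbs the first-order effect of each revision, so that only its square is paid.

Several ingredients come from earlier work. For a deterministic reference volatility, an entropy bound of the type in Lemma \ref{lem:key}(a) was proved by Eldan, Mikulincer and Zhai \cite{EMZ} using Girsanov's theorem. Such a bound is infinite when $a_t$ has a non-deterministic limit, which is why we need a random forecast. Our test function is a variant of the interpolation used in proofs of hypercontractivity \cite{Nev,BE}. The majorant in Lemma \ref{lem:key}(b) is due to Rubio de Francia \cite{RdF}, and the singular laws imitate Riesz products \cite{Zyg}. Square-type conditions are familiar from the theory of elliptic measure \cite{FJK,FKP,DPP}. There they concern the coefficients of one operator, whereas ours concerns the paths of an adapted process.

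The paper proceeds as follows. Section \ref{sec:PF} sets up the control problem. Section \ref{sec:law} proves the density criterion, the uniform estimates and their sharpness. Section \ref{sec:HJB} treats existence, uniqueness and non-uniqueness for the HJB equation.

\section{Problem Formulation}\label{sec:PF}

Fix $T>0$ and real numbers $\unc<\barc$. Let $W$ be an $m$-dimensional Brownian motion with augmented filtration $\{\F_t\}$. We write $\ad[c_1,c_2]$ for the set of adapted, right-continuous, non-decreasing processes $u$ on $[0,T]$ with values in $[c_1,c_2]$. The state takes values in $\R^N$ and follows
\begin{equation}\label{state}
\dd X_s=b(s,X_s,u_s)\dd s+\sigma(s,X_s,u_s)\dd W_s,\qquad X_t=x.
\end{equation}
The cost functional and the value function are
\[
J(t,x,u)=\E^{t,x}\Big[\int_t^Tf(s,X_s,u_s)\dd s+H(X_T)\Big],\qquad
V(t,x,c)=\inf_{u\in\ad[c,\barc]}J(t,x,u).
\]
Clearly $V$ is non-decreasing in $c$. We put $a=\sigma\sigma^\top$ and use the Hilbert--Schmidt norm $|\cdot|$ for matrices. The letter $K$ denotes a constant that may change from line to line and never depends on the control.

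\begin{assmp}\label{A1}
The data satisfy the following conditions.
\begin{enumerate}
\item The functions $b$, $\sigma$ and $f$ are bounded and uniformly continuous on $[0,T]\times\R^N\times[\unc,\barc]$, and Lipschitz in $x$ uniformly in $(t,c)$.
\item There are constants $0<\lambda\leq\Lambda$ such that $\lambda I\leq a\leq\Lambda I$.
\item The function $H$ is bounded and Borel measurable.
\end{enumerate}
\end{assmp}

\begin{assmp}\label{A2}
For some $\kappa\in(0,1]$, we have $|\sigma(t,x,c)-\sigma(t,x,\hat c)|\leq K|c-\hat c|^\kappa$ for all $t,x,c,\hat c$.
\end{assmp}

By a \emph{pure volatility model} we mean one in which Assumption \ref{A1} holds, $b=0$, $f=0$ and $\sigma=\sigma(c)$. For such a model, the squared $2$-variation of the covariance is
\[
\Var[c,\hat c]=\sup\Big\{\sum_{k=1}^{n}|a(c_{k+1})-a(c_k)|^2:\ n\geq1,\ c\leq c_1\leq\dots\leq c_{n+1}\leq\hat c\Big\}.
\]
The decisive condition will be
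\begin{equation}\label{square}
\sum_{k\geq1}|a(c_{k+1})-a(c_k)|^2<\infty\quad\text{for every non-decreasing sequence }(c_k)\text{ in }[\unc,\barc].
\end{equation}
It is equivalent to
\begin{equation}\label{square2}
\text{for every }\hat c\in(\unc,\barc]\text{ there is }c\in[\unc,\hat c)\text{ with }\Var[c,\hat c]<\infty.
\end{equation}
Indeed, \eqref{square2} applied at the limit of the sequence gives \eqref{square}. If \eqref{square2} fails at $\hat c$, then by continuity every interval $[c,\hat c)$ contains a finite sequence whose sum exceeds $1$. Joining infinitely many such sequences contradicts \eqref{square}.

\section{Basic Properties of the Terminal Law}\label{sec:law}

In Sections \ref{sec:ineq} and \ref{sec:crit}, $X$ is an arbitrary It\^o process in $\R^N$ on a filtered probability space satisfying the usual conditions:
\[
X_t=X_0+\int_0^tb_r\dd r+\int_0^t\sigma_r\dd W_r,\qquad a_t=\sigma_t\sigma_t^\top .
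\]
Here $b$ and $\sigma$ are progressively measurable and $\int_0^T(|b_t|+|\sigma_t|^2)\dd t<\infty$ a.s. We write $P_Qh(x)=\int h\dd\mathcal N(x,Q)$, where $\mathcal N(x,Q)$ is the Gaussian law with mean $x$ and covariance $Q$. The relative entropy of the law of $X_T$ with respect to $\gamma$ is denoted by $\Ent(X_T\,|\,\gamma)$. By the Donsker--Varadhan formula,
\begin{equation}\label{DV}
\Ent(X_T\,|\,\gamma)=\sup_{g\in C_b(\R^N)}\Big\{\E g(X_T)-\log\int e^g\dd\gamma\Big\}.
\end{equation}

\subsection{Variance Forecasts}\label{sec:ineq}

\begin{defn}
Let $\lambda>0$. A \emph{$\lambda$-forecast} for $X$ is an adapted process $R$ of symmetric matrices, locally absolutely continuous on $[0,T)$, such that $R_t\geq\lambda(T-t)I$, $R_t\to0$ as $t\uparrow T$, and $\En_T<\infty$ a.s., where
\[
e_t=a_t+R_t',\qquad \En_t=\int_0^t\Big(\frac{|b_r|^2}{\lambda}+\frac{|e_r|^2}{2\lambda^2(T-r)}\Big)\dd r .
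\]
\end{defn}

One may regard $R_t$ as a prediction of $\int_t^Ta_r\dd r$. Then $e_t$ is the speed at which the predicted total variance is revised.

\begin{lemma}\label{lem:key}
Let $R$ be a $\lambda$-forecast for $X$.
\begin{enumerate}
\item[(a)] If $w$ is lower semicontinuous and $0<\inf w\leq\sup w<\infty$, then
\[
\E\log w(X_T)\leq\E\log P_{R_0}w(X_0)+\E\,\En_T .
\]
In particular, $\Ent(X_T\,|\,\mathcal N(X_0,R_0))\leq\E\,\En_T$ when $X_0$ and $R_0$ are deterministic.
\item[(b)] Suppose also that $R_t\leq\Lambda(T-t)I$. For each $p\in(1,\infty)$ there is $K=K(N,\lambda,\Lambda,p)$ such that, for all Borel $h\geq0$,
\[
\E\big[h(X_T)e^{-K\En_T}\big]\leq KT^{-N/(2p)}\|h\|_{L^p}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a differential inequality.} For (a), let $\psi=\log$ and let $w$ be as stated. For (b), we take $\psi(y)=y^\theta$ with $\theta\in(0,1)$, and a bounded, positive, lower semicontinuous $w$ chosen in Step 3. For $t<T$, define
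\[
F_t=P_{\lambda(T-t)I/2}\,w,\qquad G_t=\psi(F_t),\qquad Q_t=R_t-\tfrac\lambda2(T-t)I,\qquad \Phi_t=P_{Q_t}G_t(X_t).
\]
Note that $Q_t\geq\frac\lambda2(T-t)I$. Locally uniformly in $t<T$, the derivatives of $F$ are bounded and $1/F$ grows at most polynomially; in case (b) the latter follows from \eqref{doubling} below. Hence $P_QG_t(x)$ is smooth in $(t,x,Q)$ for $t<T$ and $Q>0$. We have
\[
\partial_tG=-\tfrac\lambda4\Delta G+\tfrac\lambda4\psi''(F)|\nabla F|^2,\qquad a_t+Q_t'=e_t+\tfrac\lambda2I,\qquad \partial_QP_Q=\tfrac12D^2P_Q .
\]
Apply It\^o's formula. The two Laplacians cancel, and the drift of $\Phi$ is
\[
\mu_t=P_{Q_t}\Big[b_t\cdot\nabla G_t+\tfrac12\tr(e_tD^2G_t)+\tfrac\lambda4\psi''(F_t)|\nabla F_t|^2\Big](X_t).
\]
Let $\zeta$ be a standard Gaussian vector, and let $\E_\zeta$ denote integration in $\zeta$ only. Put
\[
Y=X_t+Q_t^{1/2}\zeta,\qquad \xi=b_t+\tfrac12e_tQ_t^{-1/2}\zeta .
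\]
Gaussian integration by parts gives the equality below. Since $\psi''<0$, maximizing over $\nabla F_t$ gives the inequality:
\begin{equation}\label{drift}
\mu_t=\E_\zeta\Big[\Big(\psi'(F_t)\,\xi\cdot\nabla F_t+\tfrac\lambda4\psi''(F_t)|\nabla F_t|^2\Big)(Y)\Big]
\leq\E_\zeta\Big[\frac{|\xi|^2}{\lambda}\,\frac{\psi'(F_t(Y))^2}{|\psi''(F_t(Y))|}\Big].
\end{equation}
We also have
\begin{equation}\label{ends}
\Phi_0\leq\psi\big(P_{R_0}w(X_0)\big),\qquad \liminf_{t\uparrow T}\Phi_t\geq\psi(w(X_T)).
\end{equation}
The first is Jensen's inequality. The second holds because $w$ is lower semicontinuous, $G$ is bounded below, $X_t\to X_T$ and $Q_t\to0$.

\emph{Step 2: proof of (a).} We may assume $\E\,\En_T<\infty$. Here $(\psi')^2=|\psi''|$, so
\[
\mu_t\leq\lambda^{-1}\big(|b_t|^2+\tfrac14\tr(e_tQ_t^{-1}e_t)\big)\leq\En_t'.
\]
As $\Phi$ is bounded, $\Phi-\En$ is a supermartingale on $[0,T)$. The claim follows from \eqref{ends}, Fatou's lemma and \eqref{DV}.

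\emph{Step 3: proof of (b).} The left-hand side is the integral of $h$ against a finite measure, so it suffices to treat continuous $h\not\equiv0$ with compact support. Fix $\theta\in(1/p,1)$ and put $q=p\theta>1$. Let $M$ be the uncentered Hardy--Littlewood maximal operator, and let $m_q\geq1$ be its norm on $L^q$. Set
\[
w=\sum_{k\geq0}(2m_q)^{-k}M^k(h^{1/\theta}).
\]
This function is bounded, positive and lower semicontinuous. It satisfies
\[
w^\theta\geq h,\qquad \|w\|_{L^q}^\theta\leq2\|h\|_{L^p},\qquad Mw\leq2m_qw .
\]

Let $\rho=\sqrt{T-t}$ and $y,z\in\R^N$. Splitting the Gaussian kernel over dyadic annuli shows that $F_t(z)$ is at most $K$ times the supremum of the averages of $w$ over the balls $B(z,\ell)$, $\ell\geq\rho$. Such a ball lies in $B(y,\ell+|y-z|)$, which also contains $B(y,\rho)$. Since $Mw\leq 2m_qw$, we get
\begin{equation}\label{doubling}
F_t(z)\leq K\Big(1+\frac{|y-z|}{\rho}\Big)^N\inf_{B(y,\rho)}Mw\leq K\Big(1+\frac{|y-z|}{\rho}\Big)^NF_t(y).
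\end{equation}
Now $|Y-X_t|\leq\sqrt\Lambda\,\rho|\zeta|$. Using \eqref{doubling} in both directions,
\[
K^{-1}(1+|\zeta|)^{-N}G_t(X_t)\leq G_t(Y)\leq K(1+|\zeta|)^NG_t(X_t).
\]
Moreover $(\psi')^2/|\psi''|=\theta\psi/(1-\theta)$ and $|\xi|^2/\lambda\leq2(1+|\zeta|^2)\En_t'$. Hence \eqref{drift} gives
\[
\mu_t\leq K\En_t'\,G_t(X_t)\leq K\En_t'\,\Phi_t .
\]
Thus $e^{-K\En}\Phi$ is a nonnegative local supermartingale. By \eqref{ends}, Fatou's lemma and H\"older's inequality,
\[
\E\big[h(X_T)e^{-K\En_T}\big]\leq\E\big[(P_{R_0}w(X_0))^\theta\big]\leq\big(KT^{-N/(2q)}\|w\|_{L^q}\big)^\theta\leq KT^{-N/(2p)}\|h\|_{L^p}. \qedhere
\]
\end{proof}

We construct forecasts by averaging the past with the probability measures
\[
\pi_t(\mathrm{d}r)=\frac{T-t}{(T-r)^2}\one_{\{r<t\}}\dd r\quad\text{on }(-\infty,T),\qquad 0\leq t<T.
\]
In the next lemma, $\alpha(r,s)$ is the value of $a_s$ as predicted at time $r$.

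\begin{lemma}\label{lem:forecast}
Let $\alpha(r,s)$, for $r<T$ and $s\in[0,T]$, be a measurable field of symmetric random matrices. Assume that it is progressive in $r$, $\F_0$-measurable for $r<0$, and that $\alpha(t,t)=a_t$. Assume also that $|\alpha(r,s)|$ is a.s. bounded by a function of $r$ that is $\pi_t$-integrable for all $t<T$. Then
\[
R_t=\int\pi_t(\mathrm{d}r)\int_t^T\alpha(r,s)\dd s
\]
is adapted and locally absolutely continuous on $[0,T)$. If $|\alpha(t,s)-\alpha(r,s)|\leq\varpi(r,t)$ for all $s$, with $\varpi$ measurable, then
\begin{equation}\label{energy}
\int_0^T\frac{|a_t+R_t'|^2}{T-t}\dd t\leq4\int_0^T\!\!\int_{-\infty}^t\frac{\varpi(r,t)^2}{(T-r)^2}\dd r\dd t .
\end{equation}
\end{lemma}

\begin{proof}
We have $R_t=(T-t)\iint_{r<t<s}\alpha(r,s)(T-r)^{-2}\dd r\dd s$. By Fubini's theorem this is locally absolutely continuous, and for a.e.\ $t$,
\[
R_t'=-\frac{R_t}{T-t}+\frac1{T-t}\int_t^T\alpha(t,s)\dd s-\int\alpha(r,t)\,\pi_t(\mathrm{d}r).
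\]
Therefore
\[
a_t+R_t'=\int\Big[\alpha(t,t)-\alpha(r,t)+\frac1{T-t}\int_t^T\big(\alpha(t,s)-\alpha(r,s)\big)\dd s\Big]\pi_t(\mathrm{d}r).
\]
Jensen's inequality gives $|a_t+R_t'|^2\leq4\int\varpi(r,t)^2\,\pi_t(\mathrm{d}r)$, and \eqref{energy} follows.
\end{proof}

Monotonicity enters through one inequality. If $\Gamma$ is bounded and non-decreasing on $(-\infty,T)$, then by Fubini's theorem,
\begin{equation}\label{Gamma}
\int_0^T\!\!\int_{-\infty}^t\frac{\Gamma_t-\Gamma_r}{(T-r)^2}\dd r\dd t
\leq\int(T-s)\Big(\int_{-\infty}^s\frac{\dd r}{(T-r)^2}\Big)\dd\Gamma_s=\sup\Gamma-\inf\Gamma .
\end{equation}

\subsection{A Density Criterion for It\^o Processes}\label{sec:crit}

Let $\lambda_{\min}$ denote the smallest eigenvalue, and put
\[
\D(a)=\int_0^T\!\!\int_0^t\frac{|a_t-a_r|^2}{(T-r)^2}\dd r\dd t .
\]

\begin{thm}[Density criterion]\label{thm:density}
Let $X$ be an It\^o process in $\R^N$, and let
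\[
\Omega_0=\Big\{\int_0^T|b_t|^2\dd t<\infty,\quad \liminf_{t\uparrow T}\lambda_{\min}(a_t)>0,\quad \D(a)<\infty\Big\}.
\]
Then $\bp(\{X_T\in E\}\cap\Omega_0)=0$ for every Borel set $E$ of Lebesgue measure zero.
\end{thm}

\begin{proof}
Put $a_r=I$ for $r<0$, and apply Lemma \ref{lem:forecast} with $\alpha(r,s)=a_r$. Then $R_t=(T-t)A_t$, where $A_t=\int a_r\,\pi_t(\mathrm{d}r)$ is continuous and positive definite on $[0,T)$, and $A_0=I$. By dominated convergence, $R_t\to0$ as $t\uparrow T$. Let
\[
Z_t=\int_0^t\Big(|b_r|^2+\frac{|a_r+R_r'|^2}{T-r}\Big)\dd r,\qquad
\tau_n=T\wedge\inf\{t<T:\ Z_t\geq n\ \text{ or }\ \lambda_{\min}(A_t)\leq1/n\}.
\]
On $\Omega_0$ we have $\inf_t\lambda_{\min}(A_t)>0$, since $\pi_t$ concentrates at $T$ as $t\uparrow T$. Also, $\D(a)<\infty$ implies $a\in L^2(0,T)$ by Fubini's theorem. So \eqref{energy} gives, on $\Omega_0$,
\[
Z_T\leq\int_0^T|b_t|^2\dd t+4\D(a)+\frac4T\int_0^T|a_t-I|^2\dd t<\infty .
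\]
Hence $\Omega_0\subset\bigcup_{n\geq2}\{\tau_n=T\}$.

Fix $n\geq2$, and enlarge the space by an independent $N$-dimensional Brownian motion $B$. Let $X^n=X$ up to $\tau_n$, and $X^n_t=X_{\tau_n}+A_{\tau_n}^{1/2}(B_t-B_{\tau_n})$ for $\tau_n<t\leq T$. Then $(T-t)A_{t\wedge\tau_n}$ is a $(1/n)$-forecast for $X^n$. The drift and the revision $e$ both vanish after $\tau_n$, and $Z_{\tau_n}\leq n$. Thus $\En_T\leq n^3$.

Apply Lemma \ref{lem:key}(a) with $w=1+L\one_O$, where $L>0$ and $O\supset E$ is open. We obtain
\[
\log(1+L)\,\bp(X_T\in E,\ \tau_n=T)\leq\log\big(1+L(2\pi T)^{-N/2}|O|\big)+n^3 .
\]
Letting $|O|\to0$ and then $L\to\infty$ proves the claim.
\end{proof}

\begin{cor}\label{cor:density}
Suppose that, almost surely, $b\in L^2(0,T)$ and $\liminf_{t\uparrow T}\lambda_{\min}(a_t)>0$. Then $X_T$ has a density in each of the following cases:
\begin{enumerate}
\item[(a)] the paths of $a$ have finite $2$-variation;
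\item[(b)] $a$ is a semimartingale on $[0,T]$, which is the case if $\sigma$ is one;
\item[(c)] $\int_0^T|a_t-\bar a|^2(T-t)^{-1}\dd t<\infty$ a.s., for some random matrix $\bar a$.
\end{enumerate}
\end{cor}

\begin{proof}
In each case we check that $\D(a)<\infty$ a.s. In (a), let $\Gamma_t$ be the squared $2$-variation on $[0,t]$. Then $|a_t-a_r|^2\leq\Gamma_t-\Gamma_r$, and \eqref{Gamma} applies.

In (b), write $a$ as the sum of a process of finite variation and a locally square integrable martingale $L$. The first part is covered by (a). After localization, $\E|L_t-L_r|^2=\Gamma_t-\Gamma_r$ with $\Gamma_t=\E|L_t|^2$, so $\E\,\D(L)<\infty$ by \eqref{Gamma}.

In (c), the inequality $|a_t-a_r|^2\leq2|a_t-\bar a|^2+2|a_r-\bar a|^2$ shows that $\D(a)$ is at most four times the given integral.
\end{proof}

Case (c) includes bounded covariances that converge at the rate $|\log(T-t)|^{-\beta}$ with $\beta>1/2$. It also covers every weak solution of a path-dependent equation with bounded, uniformly elliptic coefficients such that
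\[
|a_t-a_T|\leq\omega\Big(T-t+\sup_{t\leq s\leq T}|X_s-X_t|\Big),\qquad\int_0^1\frac{\omega(\delta)^2}{\delta}\dd\delta<\infty,
\]
with $\omega$ non-decreasing. This is because the paths of $X$ are $1/3$-H\"older.

\subsection{Uniform Estimates for Ratcheting Controls}

We return to the controlled process \eqref{state}.

\begin{thm}\label{thm:Lp}
Suppose Assumptions \ref{A1} and \ref{A2} hold with $\kappa\geq1/2$. For every $p\in(1,\infty)$ there is a constant $K$ such that
\begin{equation}\label{Lp}
\E^{t,x}|h(X_{t'})|\leq K(t'-t)^{-N/(2p)}\|h\|_{L^p}
\end{equation}
for all $0\leq t<t'\leq T$, $x\in\R^N$, $u\in\ad[\unc,\barc]$ and Borel $h$. In particular, $X_{t'}$ has a density that is bounded in each $L^q$, $1\leq q<\infty$, uniformly over the controls.
\end{thm}

\begin{proof}
We write the proof for the interval $[0,T]$. The constants remain valid for its subintervals. Put $X_r=x$ and $u_r=u_0$ for $r<0$, and use Lemma \ref{lem:forecast} with $\alpha(r,s)=a(s,X_r,u_r)$. Then $\lambda(T-t)I\leq R_t\leq\Lambda(T-t)I$. Since $a$ is bounded and Lipschitz in $x$, and $2\kappa\geq1$, we may take
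\[
\varpi(r,t)^2=K|X_t-X_r|+K(u_t-u_r).
\]
By \eqref{energy}, and \eqref{Gamma} with $\Gamma=u$,
\[
\En_T\leq K+K\iint\frac{|X_t-X_r|}{\sqrt{t-r}}\,\nu(\mathrm{d}r,\mathrm{d}t),\qquad
\nu(\mathrm{d}r,\mathrm{d}t)=\frac{\sqrt{t-r}}{(T-r)^2}\one_{\{r<t,\ 0<t<T\}}\dd r\dd t .
\]
The mass of $\nu$ is at most $4\sqrt T$. As $b$ and $\sigma$ are bounded, the variables $|X_t-X_r|/\sqrt{t-r}$ have uniformly Gaussian tails. By Jensen's inequality, $\sup_u\E e^{L\En_T}<\infty$ for every $L>0$.

Fix $\beta\in(1,p)$. Let $K_0$ be the constant of Lemma \ref{lem:key}(b) for the exponent $p/\beta$. H\"older's inequality gives
\[
\E|h(X_T)|\leq\Big(\E\big[|h(X_T)|^\beta e^{-K_0\En_T}\big]\Big)^{1/\beta}\Big(\E e^{K_0\En_T/(\beta-1)}\Big)^{1-1/\beta}\leq KT^{-N/(2p)}\|h\|_{L^p}. \qedhere
\]
\end{proof}

Boundedness and uniform ellipticity are needed only for the uniform bound. Suppose instead that the coefficients have linear growth and that $\sigma$ is locally H\"older in $t$, Lipschitz in $x$ and locally $1/2$-H\"older in $c$, as allowed in \cite{GX}. Then $|a_t-a_r|^2\leq C((t-r)^\ep+u_t-u_r)$ for some $\ep>0$ and a finite random $C$. By Theorem \ref{thm:density}, the law of $X_T$ is absolutely continuous on the event $\{\det a(T,X_T,u_{T-})>0\}$.

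\subsection{Sharpness of the Estimates}

\begin{thm}\label{thm:pure}
The following hold in every pure volatility model.
\begin{enumerate}
\item[(a)] If $X_0=x$ and $\gamma=\mathcal N(x,Ta(\unc))$, then, with infinite values allowed,
\[
\frac{\Var[\unc,\barc]}{512N\Lambda^2}\leq\sup_{u\in\ad[\unc,\barc]}\Ent(X_T\,|\,\gamma)\leq\frac{2\,\Var[\unc,\barc]}{\lambda^2}.
\]
\item[(b)] If $\Var[c,\hat c]<\infty$, then \eqref{Lp} holds for every $p\in(1,\infty)$, uniformly over $u\in\ad[c,\hat c]$.
\item[(c)] If \eqref{square} holds, then $X_T$ has a density for every control and every initial position $(t,x)$ with $t<T$. If \eqref{square} fails and $X_0=x$, then some control makes the law of $X_T$ singular with respect to Lebesgue measure.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Step 1: the upper bounds.} Let $u\in\ad[c,\hat c]$ with $\Var[c,\hat c]<\infty$. Put $u_r=c$ for $r<0$, $\alpha(r,s)=a(u_r)$ and $\Gamma_r=\Var[c,u_r]$. Then $|a(u_t)-a(u_r)|^2\leq\Gamma_t-\Gamma_r$. By \eqref{energy} and \eqref{Gamma}, Lemma \ref{lem:forecast} gives a $\lambda$-forecast with
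\[
R_0=Ta(c),\qquad R_t\leq\Lambda(T-t)I,\qquad \En_T\leq2\lambda^{-2}\Var[c,\hat c].
\]
Lemma \ref{lem:key} now yields (b) and the upper bound in (a). Under \eqref{square2}, each path of $a(u_t)$ is bounded and has finite $2$-variation on some interval $[t_0,T)$. So $\D(a)<\infty$, and the first part of (c) follows from Theorem \ref{thm:density}.

\emph{Step 2: construction of a control.} Let $(c_k)_{k\geq1}$ be any non-decreasing sequence in $[\unc,\barc]$. Let $\ep_k$ be the operator norm of $a(c_{k+1})-a(c_k)$. Choose a unit vector $n_k$ with $|n_k\cdot(a(c_{k+1})-a(c_k))n_k|=\ep_k$. For $\delta\in(0,1/8]$, set
\[
r_k=\frac{\delta}{k^2},\quad s_0=T,\quad s_k=r_k^2s_{k-1},\quad t_k=T-s_k,\quad \xi_k=\frac{n_k}{\sqrt{\Lambda s_k}},\quad \beta_k=\frac{\ep_k}{8\Lambda}\leq\frac18 .
\]
Write the two numbers
\[
\exp\Big(-\frac{1-r_{k+1}^2}{2\Lambda}\,n_k\cdot a(c)n_k\Big),\qquad c\in\{c_k,c_{k+1}\},
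\]
as $m_k\pm d_k$ with $d_k\geq0$. By the mean value theorem, $d_k\geq e^{-1/2}(1-r_{k+1}^2)\ep_k/(4\Lambda)\geq\beta_k$.

Put $u=c_1$ on $[0,t_1)$. At time $t_k$, observe $Y_k=\cos(\xi_k\cdot X_{t_k})$. On $[t_k,t_{k+1})$, use the level in $\{c_k,c_{k+1}\}$ that corresponds to $m_k+d_k$ if $Y_k\geq0$, and the other level if $Y_k<0$. Finally put $u_T=\lim c_k$. This defines a control in $\ad[\unc,\barc]$.

Let $U_k=\cos(\xi_k\cdot X_{t_{k+1}})$. Given $\F_{t_k}$, the increment $X_{t_{k+1}}-X_{t_k}$ is centered Gaussian, so
\[
\E[U_k\,|\,\F_{t_k}]=m_kY_k+d_k|Y_k|\geq m_kY_k+\beta_kY_k^2=\frac{\beta_k}2+m_kY_k+\frac{\beta_k}2\cos(2\xi_k\cdot X_{t_k}).
\]
Given $\F_{t_{k-1}}$, the variable $\xi_k\cdot X_{t_k}$ is Gaussian with variance at least $\lambda/(2\Lambda r_k^2)$. The conditional means of the last two terms are therefore at most $\exp(-\lambda/(4\Lambda r_k^2))$ in absolute value. Together with the It\^o isometry, this gives
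\begin{equation}\label{bias}
\E[U_k\,|\,\F_{t_{k-1}}]\geq\frac{\beta_k}2-Kr_k,\qquad \|\cos(\xi_k\cdot X_T)-U_k\|_{L^2(\bp)}\leq r_{k+1},
\end{equation}
where $K$ depends only on $\Lambda/\lambda$. Since $|\xi_k|\geq8|\xi_{k-1}|$, we also have
\begin{equation}\label{lacunary}
\Big|\xi_k+\sum_{j<k}\iota_j\xi_j\Big|\geq\frac{|\xi_k|}2\qquad\text{for all }\iota_j\in\{-1,0,1\}.
\end{equation}

\emph{Step 3: the lower bound in (a).} Fix $n$, and put $g(y)=\sum_{k\leq n}\frac{\beta_k}2\cos(\xi_k\cdot y)$. By \eqref{bias}, $\E g(X_T)\geq\frac14\sum_{k\leq n}\beta_k^2-K\delta$. For $|z|\leq1$, convexity gives $e^{\theta z}\leq\cosh\theta+z\sinh\theta\leq e^{\theta^2/2}(1+z\tanh\theta)$. Hence
\[
\int e^g\dd\gamma\leq\exp\Big(\frac18\sum_{k\leq n}\beta_k^2\Big)\int\prod_{k\leq n}\Big(1+\tanh\frac{\beta_k}2\,\cos(\xi_k\cdot y)\Big)\gamma(\mathrm{d}y).
\]
By \eqref{lacunary}, the product equals $1$ plus a bounded combination of at most $3^n$ cosines, whose frequencies have norm at least $|\xi_1|/2$. So its integral tends to $1$ as $\delta\to0$. By \eqref{DV},
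\[
\sup_u\Ent(X_T\,|\,\gamma)\geq\frac18\sum_{k\leq n}\beta_k^2\geq\frac1{512N\Lambda^2}\sum_{k\leq n}|a(c_{k+1})-a(c_k)|^2 .
\]
Taking the supremum over $n$ and the sequence proves (a).

\emph{Step 4: singularity.} Suppose \eqref{square} fails for $(c_k)$, and fix $\delta=1/8$. Then $D_n=\sum_{k\leq n}\beta_k^2\to\infty$. For large $n$, put
\[
S_n(y)=\frac1{D_n}\sum_{k\leq n}\beta_k\cos(\xi_k\cdot y).
\]
For $j<k$, \eqref{lacunary} and $|\xi_k|^2\geq64^k/(\Lambda T)$ give
\[
\Big|\int\cos(\xi_j\cdot y)\cos(\xi_k\cdot y)\,\gamma(\mathrm{d}y)\Big|\leq\exp\big(-\lambda64^k/(8\Lambda)\big).
\]
Therefore $\int S_n^2\dd\gamma\leq(D_n+K)/D_n^2\to0$.

On the other hand, the bounded variables $U_k-\E[U_k\,|\,\F_{t_{k-1}}]$ are martingale differences along the even indices, and also along the odd indices. Since $\sum r_k<\infty$, \eqref{bias} gives
\[
S_n(X_T)\geq\tfrac12-\chi_n,\qquad\text{where }\ \|\chi_n\|_{L^2(\bp)}\leq K(1+\sqrt{D_n})/D_n\to0 .
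\]
Along a subsequence, $S_n\to0$ Lebesgue-a.e., while $\liminf S_n(X_T)\geq1/2$ a.s. So $X_T$ lies a.s.\ in a null set.
\end{proof}

\begin{example}\label{ex}
Let $N=m=1$, $[\unc,\barc]=[0,1]$, and
\[
c_k=1-\frac{\log2}{\log(k+1)},\qquad \eta_k=\frac1{\sqrt{(k+1)\log(k+1)}},\qquad a(c_k)=2+(-1)^k\eta_k,\qquad a(1)=2 .
\]
Interpolate $a$ linearly and take $\sigma=\sqrt a$. Then $1\leq a\leq3$, and $c_{k+1}-c_k$ is of order $1/(k\log^2k)$. So for each $\kappa<1/2$, the $\kappa$-H\"older constants of $a$ on the intervals $[c_k,c_{k+1}]$ are bounded. As $a$ takes the value $2$ in each of these intervals, Assumption \ref{A2} holds for every $\kappa<1/2$.

Since $\sum\eta_k^2=\infty$, the control of Step 4 makes $X_T$ singular. Its covariance $a(u_t)$ has uniformly bounded $p$-variation for every $p>2$. Moreover $|a(u_t)-2|\leq\eta_k$ on $[t_k,t_{k+1})$, and $\log(eT/s_{k+1})\leq K\eta_k^{-2}$. Hence
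\[
|a(u_t)-2|\leq K\Big(\log\frac{eT}{T-t}\Big)^{-1/2}.
\]
Thus the variation exponent $2$, the logarithmic exponent $1/2$ and the H\"older exponent $1/2$ are all optimal.
\end{example}

\section{HJB Equation and Viscosity Solution}\label{sec:HJB}

Assumption \ref{A1} is in force throughout this section.

\subsection{HJB Equation}

Let $\Lop^cv=v_t+b(t,x,c)\cdot v_x+\frac12\tr(a(t,x,c)v_{xx})$. We consider the variational inequality of \cite{GX}, with a terminal condition suited to measurable data:
\begin{equation}\label{HJB}
\begin{cases}
\max\{-\Lop^cv-f,\ -v_c\}=0&\text{in }(0,T)\times\R^N\times(\unc,\barc),\\
v(t,x,\barc)=J(t,x,\barc)&\text{for }t<T,\\
v(t,\cdot,c)\to H\ \text{ in }L^1_{\rm loc}(\R^N)\text{ as }t\uparrow T&\text{for every }c\in[\unc,\barc].
\end{cases}
\end{equation}
Our main result on this equation is the following.

\begin{thm}\label{thm:main}
Suppose Assumption \ref{A1} holds.
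\begin{enumerate}
\item If Assumption \ref{A2} holds with $\kappa\geq1/2$, then $V$ is the unique viscosity solution of \eqref{HJB}. If $\widehat V$ is the value function for another bounded Borel terminal cost $\widehat H$, then for each $p\in(1,\infty)$,
\[
|V-\widehat V|(t,x,c)\leq K(T-t)^{-N/(2p)}\|H-\widehat H\|_{L^p}.
\]
\item In a pure volatility model, the following are equivalent:
\begin{enumerate}
\item[(a)] condition \eqref{square} holds;
\item[(b)] $X_T$ has a density for every control and every initial position with $t<T$;
\item[(c)] modifying $H$ on a null set never changes $V$ on $\{t<T\}$;
\item[(d)] for every bounded Borel $H$, \eqref{HJB} has at most one viscosity solution.
\end{enumerate}
\item There is a pure volatility model that satisfies Assumption \ref{A2} for every $\kappa<1/2$ and in which (a)--(d) all fail.
\end{enumerate}
\end{thm}

Part 1 follows from Theorems \ref{thm:Lp}, \ref{thm:exist} and \ref{thm:unique}. In part 2, the equivalence of (a) and (b) is Theorem \ref{thm:pure}(c). Clearly (b) implies (c), and the converse follows by comparing $H=0$ with $H=-\one_E$ for null sets $E$. The equivalence of (a) and (d) is given by Theorems \ref{thm:unique} and \ref{thm:nonunique}. Part 3 is then Example \ref{ex}.

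\subsection{Definition of Viscosity Solution}

\begin{defn}
Let $v$ be bounded and continuous on $[0,T)\times\R^N\times[\unc,\barc]$. We call $v$ a \emph{subsolution} if, for every smooth $\phi$,
\[
\max\{-\Lop^c\phi-f,\ -\phi_c\}\leq0
\]
at each interior local maximum of $v-\phi$. We call $v$ a \emph{supersolution} if the reverse inequality holds at each interior local minimum. A \emph{viscosity solution} of \eqref{HJB} is a subsolution and supersolution that satisfies the last two lines of \eqref{HJB}.
\end{defn}

We use the same terms when $T$, $\unc$ and $\barc$ are replaced by a shorter horizon and a smaller interval of levels. The three lemmas of this section are standard in nature. Versions of Lemmas \ref{lem:cont} and \ref{lem:comp} for more regular data appear in \cite{GX}. We give proofs for our setting.

\begin{lemma}\label{lem:sub}
A bounded continuous function $v$ is a subsolution if and only if it is non-decreasing in $c$ and, under each constant control $u\equiv c$,
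\begin{equation}\label{submart}
v(t,x,c)\leq\E^{t,x}\Big[\int_t^{t'}f(s,X_s,c)\dd s+v(t',X_{t'},c)\Big],\qquad t\leq t'<T.
\end{equation}
\end{lemma}

\begin{proof}
Sufficiency follows from It\^o's formula. Conversely, the viscosity inequality $v_c\geq0$ implies monotonicity in $c$. Fix $c_0\in(\unc,\barc)$, add $(c-c_0)^2/\delta$ to a test function of $(t,x)$, and let $\delta\to0$. This shows that $v(\cdot,\cdot,c_0)$ is a viscosity subsolution of the linear equation $-\Lop^{c_0}v-f=0$. The right-hand side of \eqref{submart} is a bounded continuous solution of that equation. So \eqref{submart} follows from the linear comparison principle, and it extends to the endpoints by continuity.
\end{proof}

\subsection{Existence of Viscosity Solution}

\begin{lemma}\label{lem:cont}
Suppose $H$ is also continuous. Then $V$ is continuous up to $t=T$ and is a viscosity solution of \eqref{HJB}. The supersolution inequality also holds at local minima with $c=\unc$ and $0<t<T$.
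\end{lemma}

\begin{proof}
By bounded, locally uniform approximation and the stability of viscosity solutions, we may assume that $H$ is Lipschitz. The usual moment estimates show that $J$ is uniformly continuous in $(t,x)$, uniformly in $u$. They also show that $J(t,x,u\vee\hat c)-J(t,x,u)\to0$ as $\hat c-c\downarrow0$, uniformly in $(t,x,c)$ and $u\in\ad[c,\barc]$. So $V$ is uniformly continuous.

Next, we have the dynamic programming principle
\begin{equation}\label{DPP}
V(t,x,c)=\inf_{u\in\ad[c,\barc]}\E^{t,x}\Big[\int_t^{t'}f(s,X_s,u_s)\dd s+V(t',X_{t'},u_{t'})\Big].
\end{equation}
The inequality ``$\geq$'' follows by conditioning on $\F_{t'}$. For ``$\leq$'', partition the values of $(X_{t'},u_{t'})$ into small boxes. On each box, continue with a control that depends only on the increments of $W$ after $t'$ and is nearly optimal for a point at the top level of the box. The resulting control is non-decreasing, and the error is small by the uniform continuity just proved.

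By \eqref{DPP} and Lemma \ref{lem:sub}, $V$ is a subsolution. Suppose $V-\phi$ has a local minimum $0$ at $(t,x,c)$, with $c\in[\unc,\barc)$, and that $\phi_c>0$ and $\Lop^c\phi+f>0$ there. Put $\varphi=\phi(\cdot,\cdot,c)$. Since $V$ is monotone in $c$, there are $\delta,\eta>0$ such that, near $(t,x)$ and for all $d\in[c,\barc]$,
\[
V(\cdot,\cdot,d)\geq\varphi+\eta\one_{\{d\geq c+\delta\}},\qquad \Lop^d\varphi+f(\cdot,\cdot,d)\geq\eta-K\one_{\{d\geq c+\delta\}} .
\]
The state leaves this neighborhood before $t'=t+h$ with probability $o(h)$, uniformly in $u$. By It\^o's formula, the expectation in \eqref{DPP} is at least
\[
V(t,x,c)+\eta h+(\eta-Kh)\,\bp(u_{t+h}\geq c+\delta)-o(h).
\]
For small $h$ this contradicts \eqref{DPP}.
\end{proof}

Whenever \eqref{Lp} holds with $p=2$ for a class of controls, Chebyshev's inequality gives, for bounded $h$ and every $L>0$,
\begin{equation}\label{local}
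\sup_u\E^{t,x}|h(X_{t'})|\leq K(t'-t)^{-N/4}\|h\|_{L^2(B(x,L\sqrt{t'-t}))}+KL^{-2}\sup|h| .
\end{equation}

\begin{thm}[Existence]\label{thm:exist}
Suppose Assumption \ref{A2} holds with $\kappa\geq1/2$. Then $V$ is a viscosity solution of \eqref{HJB}, and $V(t,x,c)\to H(x)$ as $t\uparrow T$ at every Lebesgue point $x$ of $H$.
\end{thm}

\begin{proof}
Let $H_n$ be mollifications of $H$, with value functions $V_n$. By \eqref{local} with $h=H-H_n$, we have $V_n\to V$ locally uniformly on $\{t<T\}$. By Lemma \ref{lem:cont} and stability, $V$ is continuous there and is both a subsolution and a supersolution. The condition at $\barc$ holds by definition.

At a Lebesgue point $x$, apply \eqref{local} with $h=H-H(x)$ and $t'=T$. Letting $t\uparrow T$ and then $L\to\infty$ gives $V(t,x,c)\to H(x)$. The terminal condition follows by bounded convergence.
\end{proof}

\subsection{Uniqueness of Viscosity Solution}

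We first compare solutions whose terminal values are ordered everywhere.

\begin{lemma}\label{lem:comp}
Let $v$ be a subsolution and $\hat v$ a supersolution, both bounded and continuous on $[0,t']\times\R^N\times[c_1,c_2]$. If $v\leq\hat v$ on $\{t=t'\}\cup\{c=c_2\}$, then $v\leq\hat v$ everywhere.
\end{lemma}

\begin{proof}
Suppose not. For some $\beta>0$ and all small $\eta>0$, the function
\[
v(t,x,c)-\hat v(s,y,d)-\beta(t'-t+c_2-c)-\eta\Big(\sqrt{1+|x|^2}+\frac1t+\frac1{c-c_1}\Big)-\frac{|x-y|^2}{2\ep}-\frac{|t-s|^2+|c-d|^2}{2\delta}
\]
is positive at some point of the diagonal. Consider its maximum points as $\delta\to0$ and then $\ep\to0$. They accumulate at interior points of the diagonal, and $|x-y|^2/\ep\to0$; see \cite[Lemma 3.1]{CIL}.

Apply the theorem on sums \cite[Theorem 3.2]{CIL}. The gradient inequality for $v$ gives $(c-d)/\delta\geq\beta>0$. This quantity is the $d$-component of the subjet of $\hat v$, so $\hat v$ must satisfy the parabolic inequality. Subtracting the two parabolic inequalities gives
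\[
\beta\leq K\eta+\frac K\ep|\sigma(t,x,c)-\sigma(s,y,d)|^2+\frac{|x-y|}\ep|b(t,x,c)-b(s,y,d)|+|f(t,x,c)-f(s,y,d)| .
\]
Here $K$ does not depend on $\delta$, because the Hessian of the penalty is block diagonal and only its $(x,y)$-block is used. Letting $\delta\to0$ and then $\ep\to0$ yields $\beta\leq K\eta$, which is false for small $\eta$.
\end{proof}

\begin{thm}[Uniqueness]\label{thm:unique}
Suppose either that Assumption \ref{A2} holds with $\kappa\geq1/2$, or that the model is a pure volatility model satisfying \eqref{square}. Then \eqref{HJB} has at most one viscosity solution.
\end{thm}

\begin{proof}
Let $v$ and $\hat v$ be two solutions. By continuity, there is a smallest $c_2$ such that they agree at all levels in $[c_2,\barc]$. Suppose $c_2>\unc$. By Theorem \ref{thm:Lp}, or by \eqref{square2} and Theorem \ref{thm:pure}(b), there is $c_1<c_2$ such that \eqref{local} holds for the class $\ad[c_1,c_2]$.

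For $t'<T$, put $g_{t'}(x)=(v(t',x,c_2)-\hat v(t',x,c_1))^+$. These functions are continuous and uniformly bounded, and they tend to $0$ in $L^2_{\rm loc}$ as $t'\uparrow T$. Define
\[
U(t,x,c)=\sup_{u\in\ad[c,c_2]}\E^{t,x}g_{t'}(X_{t'})\geq0\qquad\text{on }[0,t']\times\R^N\times[c_1,c_2].
\]
By Lemma \ref{lem:cont}, $-U$ is a subsolution for the running cost $0$. By Lemma \ref{lem:sub}, $v-U$ is therefore a subsolution for the running cost $f$.

At $c=c_2$ we have $v-U\leq v=\hat v$. At $t=t'$ we have $v-U\leq\hat v$, because both solutions are monotone in $c$. Lemma \ref{lem:comp} gives $v-\hat v\leq U$. By \eqref{local}, $U(t,x,c)\to0$ as $t'\uparrow T$. So $v\leq\hat v$ at all levels in $[c_1,c_2]$, and by symmetry equality holds. This contradicts the choice of $c_2$.
\end{proof}

\begin{thm}[Non-uniqueness]\label{thm:nonunique}
In a pure volatility model in which \eqref{square} fails, \eqref{HJB} with $H=0$ has a viscosity solution other than $0$.
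\end{thm}

\begin{proof}
By Theorem \ref{thm:pure}(c) and inner regularity, there are a compact null set $C$ and a control such that $\bp^{0,0}(X_T\in C)\geq1/2$. Let $V_n$ be the value function for $H_n=-(1-n\dist(\cdot,C))^+$. The coefficients do not depend on time, so we may regard $V_n$ as defined for all $t\leq T$.

The functions $V_n$ increase to a limit $v$ with values in $[-1,0]$, and $v(0,0,\unc)\leq-1/2$. The limit is non-decreasing in $c$ and satisfies \eqref{submart}. Since $C$ is null, $v(t,x,\barc)=0$ for $t<T$. For $x\notin C$, Chebyshev's inequality gives $|v(t,x,c)|\leq K(T-t)/\dist(x,C)^2$. So the last two lines of \eqref{HJB} hold with $H=0$. It remains to prove that $v$ is continuous on $\{t<T\}$. Dini's theorem and stability then show that $v$ is a solution.

\emph{Continuity in $(t,x)$.} Fix $c$ and put $w=V_n(\cdot,\cdot,c)$. By \eqref{DPP} and monotonicity in $c$, we have $w(t,x)\geq\inf_u\E^{t,x}w(t',X_{t'})$. Together with \eqref{submart}, this gives, in the viscosity sense,
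\[
w_t+\tfrac12\inf_{\lambda I\leq A\leq\Lambda I}\tr(Aw_{xx})\leq0\leq w_t+\tfrac12\sup_{\lambda I\leq A\leq\Lambda I}\tr(Aw_{xx}).
\]
By the Krylov--Safonov estimate for viscosity solutions \cite{Wang}, continuous functions with $|w|\leq1$ that satisfy these inequalities have a common local H\"older modulus on $\{t<T\}$. Hence $v$ is continuous in $(t,x)$, uniformly in $c$.

\emph{Continuity in $c$.} As an increasing limit of continuous functions, $v$ is lower semicontinuous. Being non-decreasing in $c$, it is therefore left-continuous in $c$. Fix $c_0<\barc$ and put
\[
v_0=v(\cdot,\cdot,c_0),\qquad v_+=\lim_{c\downarrow c_0}v(\cdot,\cdot,c),\qquad z=v_+-v_0\geq0 .
\]
Both $v_0$ and $v_+$ are continuous and satisfy \eqref{submart} at the level $c_0$. So both are subsolutions of the constant coefficient equation $-\Lop^{c_0}w=0$.

Suppose a smooth $\varphi$ touches $v_0$ from below at a point where $z>0$. Then $\varphi+(c-c_0)$ touches $v$ from below, locally, in the region $c\geq c_0$. By Lemma \ref{lem:cont} with $c_0$ in place of $\unc$, each $V_n$ satisfies the supersolution inequality in this region, including at $c=c_0$. This property passes to the increasing limit $v$. The $c$-derivative of the test function is $1$, so $\Lop^{c_0}\varphi\leq0$.

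Thus $\Lop^{c_0}v_0=0$ on the open set $\{z>0\}$, and $v_0$ is smooth there. It follows that $z$ is a subsolution on $\{z>0\}$. It is also one at its zeros, since these are minimum points. By linear comparison,
\[
z(t,x)\leq P_{(t'-t)a(c_0)}z(t',\cdot)(x),\qquad t<t'<T.
\]
As $t'\uparrow T$, we have $z(t',\cdot)\to0$ boundedly outside the null set $C$. Hence $z=0$, and $v$ is right-continuous in $c$. This completes the proof.
\end{proof}

\end{document}
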